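# The Curse of Large Action Spaces: Tight Sample Complexity of Correlated Equilibria in Markov Games with Independent Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of learning a Markov correlated equilibrium (CE) in independent linear Markov games. With $d$ features and $A$ actions per player, $\widetilde\Theta(d^2A\epsilon^{-2})$ episodes are necessary and sufficient at high accuracy, up to polynomial factors in the horizon and the number of players. The upper bound improves the $\widetilde O(d^4A\epsilon^{-4})$ bound of Cui, Zhang and Du (2023). The lower bound holds for centralized algorithms, with horizon three and polylogarithmically many players. The factor $A$ is necessary even when $d$ and $1/\epsilon$ are polylogarithmic in $A$, which separates CE exponentially from coarse correlated equilibria. The same construction gives the minimax rate $\widetilde\Theta(S^2A^2\epsilon^{-2})$ for tabular games with $S$ states and constant horizon. Finally, for every convex function class and every set of deviations, we show that learning equilibria of one-step games with many players implies adversarial no-regret learning at the corresponding rate.

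## 1 Introduction

Multi-agent reinforcement learning must cope with many states, many agents, and many actions per agent. Cui, Zhang and Du (2023) proposed *independent linear Markov games* to address these together. Each agent has $d$ features of the state and its own action, which represent its value function once the other agents' policies are fixed. For Markov coarse correlated equilibria (CCE), their sample complexity is polynomial in $d$ and the number of agents, and logarithmic in the number $A$ of actions.

For Markov correlated equilibria (CE), their bound has an extra factor $A$. In combinatorial problems such as routing, this factor is exponential in $d$. It comes from swap regret, and the lower bounds for swap regret use an adversary who changes the payoffs over time. Those bounds do not apply to self-play, where the game is fixed and the learner controls every agent, replays old policies, and may reweight its past. We therefore ask:

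> *How many samples does a correlated equilibrium need, and can function approximation remove the dependence on the number of actions?*

We find the optimal dependence on $d$, $A$ and $\epsilon$, and show that the factor $A$ cannot be removed.

### 1.1 Main Contributions and Technical Novelties

**1. The minimax rate in independent linear Markov games.** We give an algorithm with rate $d^2A\epsilon^{-2}$ and a matching lower bound (Theorems 1 and 3). We also rule out any bound polynomial in $d$, $\log A$, $1/\epsilon$ and the number of players (Corollary 1). The lower bounds use two constructions.

- **Ladders.** A one-step game hides a path through nearly $A$ actions, and every approximate CE gives constant probability to its end. Each step is revealed only when a quorum of players has found the previous one.
- **Locks.** A Markov policy must act at a state in the same way however it got there. We use this to force many ladder games to be solved one after another.

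**2. The minimax rate in tabular Markov games.** We prove the lower bound $\widetilde\Omega(S^2A^2\epsilon^{-2})$ for Markov CE (Theorem 4). The tabular algorithm of Cui et al. (2023) is thus optimal jointly in $S$, $A$ and $\epsilon$.

**3. A converse for general function classes.** The minimax adversarial regret is at most the sum of the minimax equilibrium gaps of many-player games, up to a vanishing error (Theorem 5).

| Result | Model | Equilibrium | Bound | Episodes |
|---|---|---|---|---|
| Cui et al. (2023) | linear | Markov CCE | upper | $m^4H^{10}d^4\epsilon^{-4}$ |
| Cui et al. (2023) | linear | Markov CE | upper | $m^4H^{10}d^4A\epsilon^{-4}$ |
| **Theorem 1** | linear | Markov CE | upper | $m^3H^7d^2A\epsilon^{-2}$ |
| **Theorem 2** | linear, one step | CE | lower | $dA\epsilon^{-2}$ |
| **Theorem 3** | linear | Markov CE | lower | $d^2A\epsilon^{-2}$ |
| Jin et al. (2021) | tabular | non-Markov CE | upper | $H^5SA^2\epsilon^{-2}$ |
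| Cui et al. (2023) | tabular | Markov CE | upper | $H^6S^2A^2\epsilon^{-2}$ |
| **Theorem 4** | tabular | Markov CE | lower | $S^2A^2\epsilon^{-2}$ |

*Table 1: Here $m$ is the number of players and $H$ is the horizon. Logarithmic factors are omitted, including $\log S$ in Theorem 1. Theorems 3 and 4 require polynomially small $\epsilon$.*

### 1.2 Related Work

**Tabular Markov games.** Jin et al. (2021) and Song et al. (2021) learn non-Markov equilibria without dependence on the joint action space. Daskalakis et al. (2023) do so for Markov CCE, and Cui et al. (2023) for Markov CE.

**Independent function approximation.** For Markov CCE, Wang et al. (2023) obtain the rate $\epsilon^{-2}$ with polynomial dependence on $A$. Dai et al. (2024) remove that dependence at the cost of a $\log S$ factor. Our algorithm combines the policy replay of Cui et al. (2023), the single-sample estimates of Wang et al. (2023), action-dependent bonuses as in Dai et al. (2024), and the reduction of Blum and Mansour (2007).

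**Swap regret and the complexity of CE.** Dagan et al. (2024) and Peng and Rubinstein (2024) achieve average swap regret $\epsilon$ in $(\log A)^{\widetilde O(1/\epsilon)}$ rounds. They also prove online lower bounds using trees. Daskalakis et al. (2024) embed such bounds in low dimension with nearly orthogonal vectors. We borrow both the tree and the embedding. Anagnostides et al. (2026a,b) prove computational hardness of CE in concave and polytope games, and a further online lower bound. Hart and Nisan (2018) use hidden paths to prove query lower bounds for exact CE.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_M^2=x^\top Mx$, $\mathbf e_j$ for a basis vector, and $\operatorname{proj}_I$ for projection onto an interval $I$. The symbols $C$ and $c$ denote sufficiently large absolute constants. Throughout, $d,A\ge2$ and $\epsilon\le1$.

## 2 Preliminaries

A Markov game has $m$ players, $S$ states, horizon $H$, and a fixed initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size at most $A$. At step $h$, the state and the joint action determine the law of the rewards $r_{h,i}\in[0,1]$ and of the next state.

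**Policy and equilibrium.** A Markov policy $\pi$ gives a distribution over joint actions for each step and state. Let $V_i^\pi$ be the expected total reward of player $i$. A strategy modification $\psi$ gives a map $\mathcal A_i\to\mathcal A_i$ for each step and state, and $\psi\diamond\pi$ applies it to player $i$'s action. The policy $\pi$ is an *$\epsilon$-approximate Markov CE* if
$$V_i^{\psi\diamond\pi}-V_i^\pi\le\epsilon\qquad\text{for all }i\text{ and }\psi.$$
By averaging, this also holds for randomized modifications.

**Definition 1** (Cui et al., 2023, without misspecification). An *independent linear Markov game* has known features $\phi_i(s,x)\in\mathbb R^d$ of norm at most one with the following property. For all $h,i$, every Markov product policy $\pi_{-i}$, and every function $V$ from states to $[0,H-h]$, there is $\theta$ with $\|\theta\|\le H\sqrt d$ such that
$$\mathbb E_{\pi_{-i}}[r_{h,i}+V(s_{h+1})\mid s_h=s,\ a_{h,i}=x]=\langle\phi_i(s,x),\theta\rangle\qquad\text{for all }s,x.$$

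Our algorithm uses this property only for policies it generates. Our hard instances have it for all policies.

**Learning protocol.** In the lower bounds, an algorithm may choose all actions from the entire history, and it observes all states and rewards. A family of games *needs $N$ episodes* if no algorithm using fewer outputs an $\epsilon$-approximate Markov CE with probability at least $2/3$ in every member. All members share the same known features.

## 3 Algorithm and Analysis for Linear Markov Games

### 3.1 Algorithm

Set $\xi=\epsilon/(180H^2)$ and $\lambda=\xi^2/d$. Let $K$ be the least integer with $K\ge72d$ and $K>mHd\log_2(1+K/\lambda)$. For a failure probability $\delta$, set
$$\eta=\xi/K,\qquad N=\Big\lceil CK\xi^{-2}\Big(A\log A+\log\frac{SK}{\xi\delta}\Big)\Big\rceil .$$

**Algorithm 1** (Policy replay with clipped estimates). Initialize $\Lambda_{h,i}=\lambda I$. For epochs $k=1,\dots,K$:

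1. Set $\overline V_{H+1,i}=0$ and $b_{h,i}(s,x)=\xi\big(1+\|\phi_i(s,x)\|^2_{\Lambda_{h,i}^{-1}}\big)$. Perform Lines 2 and 3 for $h=H,\dots,1$.
2. For rounds $t=1,\dots,N$:
   - For each $i$ and $s$, let $p_{t,i}(\cdot\mid s)$ be a stationary distribution of the chain on $\mathcal A_i$ with transitions $Q_t(x'\mid x)\propto\exp\big(\eta\sum_{t'<t}p_{t',i}(x\mid s)\,\widetilde u_{t',i}(s,x')\big)$.
   - For each $i$, draw $l$ uniformly from $[k-1]$ and run $\pi^l$ until step $h$. At that step, player $i$ follows her marginal of $\pi^l$, and each $j\ne i$ independently follows $p_{t,j}$. Put
   $$\widehat\theta=(k-1)\Lambda_{h,i}^{-1}\phi_i(s_h,a_{h,i})\big(r_{h,i}+\overline V_{h+1,i}(s_{h+1})\big)/H,$$
   or $\widehat\theta=0$ if $k=1$. Set $\widehat u_{t,i}=\operatorname{proj}_{[-1/(4\eta),1/(4\eta)]}\langle\phi_i,\widehat\theta\rangle$ and $\widetilde u_{t,i}=\widehat u_{t,i}+9b_{h,i}$.
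3. At each state, set
$$\pi^k_h=\frac1N\sum_t\prod_ip_{t,i},\qquad \overline V_{h,i}=\operatorname{proj}_{[0,H+1-h]}\Big(\frac HN\sum_t\langle p_{t,i},\widetilde u_{t,i}+\eta\widetilde u_{t,i}^2\rangle\Big).$$
4. Run $\pi^k$ for $N$ episodes. Let $\widehat\Sigma^k_{h,i}$ be the empirical mean of $\phi_i\phi_i^\top$ at step $h$. If $\operatorname{tr}(\Lambda_{h,i}^{-1}\widehat\Sigma^k_{h,i})\le1$ for all $h,i$, output $\pi^k$. Otherwise add each $\widehat\Sigma^k_{h,i}$ to $\Lambda_{h,i}$.

Clipping lets one bonus pay for both the bias and the variance of a single-sample estimate.

### 3.2 Guarantees

**Theorem 1.** *In an independent linear Markov game, with probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-approximate Markov CE. It uses $\widetilde O\big(m^3H^7d^2(A+\log S)\epsilon^{-2}\big)$ episodes.*

The proof is in Appendix A. Unlike the bound of Cui et al. (2023), this one contains $\log S$ and does not treat misspecification.

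## 4 Lower Bounds for Linear Markov Games

### 4.1 The Ladder Game

This is a one-step game, so we call an episode a *query*. Fix integers $D\ge2$ and $q\ge1$. There are $m_0=60qD^4$ players. Fix an even $n\ge4m_0$, set $\gamma=56D^2\epsilon$, and assume $\gamma\le1/(24D^2)$.

**Keys.** Number the nodes of the complete binary tree of depth $D$ in preorder, as $1,\dots,T$, where $T=2^{D+1}-1$. The actions are partitioned into public *cells*.

- The root has a cell with one action.
- Each right child has its own cell with $4m_0$ actions.
- The left children form as few groups of size at most $n/2$ as possible. Each group shares a cell with $n$ actions.

There are at most $5m_02^D+n$ actions. We write an action as $(g,y)$, where $g$ is its cell and $y\in[n]$ is its *name* within the cell. Independently for each player $i$, draw distinct secret *keys* $x_i(1),\dots,x_i(T)$ uniformly, with $x_i(v)$ in the cell of $v$.

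**Levels.** A profile $a$ has a *quorum* at $v$ if at least $q$ players play their key for $v$. Its *level* $\tau(a)$ is the largest node with a quorum, or $1$ if there is none. Define $\tau(a_{-i})$ in the same way without player $i$.

**Ladders.** For a node $w$, let $v_0,\dots,v_r=w$ be the path from the root. Define a function $U_{i,w}$ on actions as follows.

- It equals $j+1$ at $x_i(v_j)$.
- If the path turns left at $v_j$, it equals $j+1-\frac1{4D}$ on the whole cell of the right child of $v_j$. We call this cell *raised*.
- It is zero elsewhere.

Put $U_{i,T+1}=0$. Note that $U_{i,w}$ depends only on keys of nodes at most $w$.

**Rewards.** Fix unit vectors $z_g\in\mathbb R^{d_z}$, one per cell, with $|\langle z_g,z_{g'}\rangle|\le1/(700D^4)$ for $g\ne g'$. Random sign vectors show that $d_z=O(D^9)$ suffices. Using one extra coordinate, make the vector for the cell of $T$ orthogonal to all others. Define
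$$\phi(g,y)=\tfrac1{\sqrt2}(1,\ z_g\otimes\mathbf e_y),\qquad \widetilde U_{i,w}(g,y)=\sum_{g'}\langle z_g,z_{g'}\rangle U_{i,w}(g',y),$$
where missing names contribute zero. The rewards are independent Bernoulli variables with means
$$R_i(a)=\tfrac12+\gamma\,\widetilde U_{i,\tau(a_{-i})+1}(a_i).$$

Each ladder is supported on at most $3D$ cells and is bounded by $2D$. Hence
$$\sum_gU_{i,w}(g,y)\le6D^2,\qquad\|\widetilde U_{i,w}-U_{i,w}\|_\infty\le\frac1{112D^2},\qquad R_i\in[\tfrac14,\tfrac34].\tag{1}$$
Also $R_i(\cdot,a_{-i})=\langle\phi(\cdot),\theta\rangle$ with $\|\theta\|^2\le\frac12+\frac n8$. So the game is linear in dimension $d_0=1+d_zn$.

**Lemma 1** (Incentives). *There are randomized modifications whose gain at a profile $a$, averaged over the players, is at least $3\epsilon$ if $\tau(a)<T$ and at least $-\epsilon$ if $\tau(a)=T$.*

**Lemma 2** (Slow progress). *Let $M=2^D-1$, $L=\lfloor n/(384m_0D^2\gamma^2)\rfloor$ and $N_0=\lfloor LM/4\rfloor$. For any algorithm, the probability that one of its first $N_0$ queries has level $T$ is at most $p_0:=N_0T2^{-q}+e^{-M/8}$.*

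### 4.2 The Lock Game

Let $B=2^J\ge2$ and $\rho=5000J^2D^3\epsilon$. Assume $q\ge20J^2$ and $\rho qJ\le1/2$. The horizon is three. Step one leads to one of $B$ *work states*, uniformly at random. Step two leads to an idle state or to one of the *locks* $1,\dots,B-1$. All unspecified rewards are zero, and all unspecified transitions lead to the idle state.

Each lock $\ell$ has a uniform secret password $\beta_\ell\in\{0,1\}^q$. For each work state $s$ and each $X\in\{0,\dots,B-1\}$ there is a ladder game $\mathcal G_{s,X}$. All secrets are independent.

Arrange the locks as the internal nodes of a complete binary search tree with leaves $0,\dots,B-1$. Turning right at $\ell$ means that the final leaf is at least $\ell$. Thus a search ending at $X$ turns right at lock $X$ and left at lock $X+1$, whenever these exist.

**Players.** There are $m_0$ *climbers*, who have the actions of the ladder game. All other players have actions $\{0,1\}$. There are $q$ *writers*. For a prime $P\in[q,2q]$, there is one *reader* and one *copier* for each triple in $[J]\times[q]\times\mathbb F_P$.

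Give the locks distinct public polynomials $F_\ell$ of degree less than $J$ over $\mathbb F_P$. If $\ell$ is in layer $r$ of the tree, its $j$-th reader and copier are those indexed by $(r,j,F_\ell(j))$. Two locks share fewer than $J$ such pairs.

**At lock $\ell$.** Writer $j$ receives an independent Bernoulli reward, with mean $\frac12+\rho$ if she plays $\beta_\ell(j)$ and mean $\frac12$ otherwise. The $j$-th reader of $\ell$ receives the bit played by writer $j$.

**At work state $s$.** The copiers' actions determine a binary search. It turns right at $\ell$ exactly when at least $3q/4$ copiers of $\ell$ play their bit of $\beta_\ell$. Let $X$ be the final leaf. The climbers receive the rewards of $\mathcal G_{s,X}$.

For each lock on the search path, each of its copiers receives $1$ if she matches her reader. Each of its readers receives $\rho/2$ if she plays $0$.

A lock $\ell$ on the path is *open* if the search turns right there, or if $\ell=X+1$ and the climbers have level $T$ in $\mathcal G_{s,X}$. The game moves to each lock $\ell$ on the path with probability
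$$\frac{\mathbf 1\{\ell\text{ is open}\}}{2J}+\rho\cdot\#\{\text{readers of }\ell\text{ who play }1\}.$$
The second term is large enough to give the readers incentives, but too small to let the algorithm learn a password.

A policy *solves* $\ell$ if every writer plays her correct bit there with probability at least $3/4$.

**Lemma 3.** *Every $\epsilon$-approximate Markov CE solves lock $B-1$.*

**Lemma 4.** *Let $N_1=(B-1)\lfloor BN_0/6\rfloor$. After $N_1$ episodes, the output of any algorithm solves lock $B-1$ with probability at most*
$$B^2p_0+N_1B2^{-N_0}+2^{-q}+N_1Je^{-q/8}+\sqrt{3N_1Jq^2\rho^3}.$$

### 4.3 Guarantees

In this subsection, $\iota=\log_2(dA/\epsilon)$. The proofs are in Appendices B and C.

**Theorem 2.** *Suppose $\iota^c\le d\le A$ and $\epsilon\le\iota^{-c}$. There is a family of independent linear games with $H=S=1$ and $m\le\iota^c$ that needs $\iota^{-c}dA\epsilon^{-2}$ episodes.*

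**Corollary 1.** *No algorithm learns a CE in all independent linear Markov games with $\operatorname{poly}(m,H,d,\log S,\log A,1/\epsilon)$ episodes.*

To see this, take $d=1/\epsilon=\lceil(2\log_2A)^c\rceil$ and let $A$ grow. Every listed parameter is polylogarithmic in $A$, but Theorem 2 requires at least $A$ episodes.

**Theorem 3.** *Suppose $\min\{d,A\}\ge\iota^c$ and $\epsilon\le\iota^{-c}/(d^2A)$. There is a family of independent linear Markov games with $H=3$, $S\le d$ and $m\le\iota^c$ that needs $\iota^{-c}d^2A\epsilon^{-2}$ episodes.*

On this family, Theorems 1 and 3 match up to polylogarithmic factors.

## 5 Tight Sample Complexity in the Tabular Case

In the tabular case we may take $n$ of order $A$ and $B$ of order $S$ at the same time.

**Theorem 4.** *Let $\iota=\log_2(SA/\epsilon)$. Suppose $S\ge5$, $A\ge\iota^c$ and $\epsilon\le\iota^{-c}/(SA)^2$. There is a family of Markov games with $H=3$, at most $S$ states and $m\le\iota^c$ that needs $\iota^{-c}S^2A^2\epsilon^{-2}$ episodes.*

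This matches the $\widetilde O(H^6S^2A^2\epsilon^{-2})$ bound of Cui et al. (2023, Theorem 5). In particular, the extra factors $S$ and $A$ over single-agent learning multiply: the rate $SA(S+A)\epsilon^{-2}$ is impossible. The proof is in Appendix C.

## 6 A Converse for General Function Classes

Let $\mathcal X$ be a finite action set and let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty and convex. Let $\Psi$ be a set of maps $\mathcal X\to\mathcal X$ containing the identity. An online learner chooses a distribution $p_t$ from $f_1,\dots,f_{t-1}$. Define
$$\operatorname{Reg}(n)=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_n\in\mathcal F,\ \psi\in\Psi}\ \sum_{t=1}^n\mathbb E_{x\sim p_t}[f_t(\psi(x))-f_t(x)].$$

Consider one-step $m$-player games whose mean rewards satisfy $R_i(\cdot,a_{-i})\in\mathcal F$ for all $i,a_{-i}$. The *gap* of a joint distribution is the largest gain of a player from a map in $\Psi$. Let $\operatorname{Gap}_m(t)$ be the minimax expected gap after $t$ queries.

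**Theorem 5.** *For $\alpha\in(0,1)$ and $m\ge Cn^2/\alpha^3$,*
$$\operatorname{Reg}(n)\le\sum_{t=0}^{n-1}\operatorname{Gap}_m(t)+\alpha n.$$

For example, a self-play rate $\sqrt{\kappa\log(m)/(t+1)}$ implies regret $O(1+\sqrt{\kappa n\log(2n)})$. So self-play with logarithmic dependence on $m$ requires that a full-information no-regret oracle exist. Unlike Theorems 2–4, this result does not cover arbitrary polynomial dependence on $m$. The proof is in Appendix D.

## 7 Conclusion

Independent linear function approximation makes CCE learnable in large action spaces, but cannot do so for CE. Three questions are left open by our results.

1. What is the optimal dependence on $m$ and $H$?
2. With a longer horizon, do Theorems 3 and 4 hold at inverse-polylogarithmic accuracy?
3. Does Theorem 5 hold with far fewer players?

## A Proofs for Section 3

Fix $k,h,i$ and omit them where possible. Let $\Lambda$ be the matrix at the start of epoch $k$. Put
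$$\widehat\Sigma=\Lambda-\lambda I,\qquad\Sigma=\sum_{l<k}\mathbb E_{\pi^l}[\phi\phi^\top],\qquad\Theta=\{\theta:\|\theta\|\le\sqrt d,\ \|\langle\phi,\theta\rangle\|_\infty\le1\}.$$

**Lemma 5** (Concentration). *With probability at least $1-\delta/2$, for all $k,h,i$:*

1. *$\Sigma\preceq2\Lambda$;*
2. *$\|(\Lambda-\Sigma)\theta\|_{\Lambda^{-1}}\le6\xi$ for all $\theta\in\Theta$;*
3. *if $\pi^k$ is output, then $\mathbb E_{\pi^k}\|\phi\|^2_{\Lambda^{-1}}\le3$.*

*Proof.* We have $N\lambda\ge C\log(K/\delta)$ and $K\ge mHd$. Item 1 follows from Lemma 7(c), applied to the observed matrices $\phi\phi^\top$. Item 3 follows from its scalar case, applied to $\lambda\|\phi\|^2_{\Lambda^{-1}}\in[0,1]$.

For item 2, fix $\theta\in\Theta$ and $w$ with $\|w\|\le\lambda^{-1/2}$. Apply Lemma 7(b) to the observations $\xi\langle w,\phi\rangle\langle\phi,\theta\rangle$. Except with probability $e^{-N\xi^2}$,
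$$w^\top(\widehat\Sigma-\Sigma)\theta\le\xi\big(w^\top\widehat\Sigma w+w^\top\Sigma w+1\big).$$
Both matrices have norm at most $K$. A union bound over a net of size $(K/\xi)^{O(d)}$ therefore gives this inequality for all $w,\theta$, with $2$ in place of $1$. For $\|w\|_\Lambda\le1$, the right side is then at most $5\xi$. Finally, $\|\lambda\theta\|_{\Lambda^{-1}}\le\sqrt{\lambda d}=\xi$. ∎

**Lemma 6** (Optimism). *With probability at least $1-\delta$, the conclusions of Lemma 5 hold and, for all $k,h,i,s$,*
$$\max_\psi\mathbb E_{\psi\diamond\pi^k_h}[r_{h,i}+\overline V_{h+1,i}\mid s]\le\overline V_{h,i}(s)\le\mathbb E_{\pi^k_h}[r_{h,i}+\overline V_{h+1,i}+45Hb_{h,i}\mid s].$$

*Proof.* Items 1 and 2 of Lemma 5 are determined before the epoch begins, so suppose they hold. Fix $s$, and let $\mathbb E_t$ condition on the history before round $t$.

Let $u_t(x)$ be the mean of $(r_{h,i}+\overline V_{h+1,i})/H$ when player $i$ plays $x$ against $p_{t,-i}$. Then $u_t=\langle\phi,\theta_t\rangle$ with $\theta_t\in\Theta$. Writing $v=\|\phi\|^2_{\Lambda^{-1}}$, we have
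$$\mathbb E_t\widehat\theta=\Lambda^{-1}\Sigma\theta_t,\qquad\mathbb E_t\langle\phi,\widehat\theta\rangle^2\le K\phi^\top\Lambda^{-1}\Sigma\Lambda^{-1}\phi\le2Kv.$$
The bias before clipping is at most $6\xi\sqrt v\le3b$. Clipping changes a number $z$ by at most $\eta z^2$. Also $9\eta b\le18d/K\le1/4$. Thus, at every action,
$$|\mathbb E_t\widehat u_t-u_t|\le5b,\qquad\eta\mathbb E_t\widehat u_t^2\le2b,\qquad|\eta\widetilde u_t|\le\tfrac12,\qquad\eta\mathbb E_t\widetilde u_t^2\le9b.\tag{2}$$

Let $W_t=\langle p_t,\widetilde u_t+\eta\widetilde u_t^2\rangle$. Row $x$ of $Q_t$ runs exponential weights on the gains $p_t(x)\widetilde u_t$. Since $e^z\le1+z+z^2$ for $z\le1$, every $x'$ satisfies
$$\sum_tp_t(x)\widetilde u_t(x')\le\sum_tp_t(x)\langle Q_t(\cdot\mid x),\widetilde u_t+\eta\widetilde u_t^2\rangle+\frac{\log A}\eta.$$
Take $x'=\psi(x)$, sum over $x$, and use stationarity. With $\psi p_t$ denoting the image of $p_t$ under $\psi$,
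$$\sum_t\langle\psi p_t,\widetilde u_t\rangle\le\sum_tW_t+N\xi.\tag{3}$$

Apply Lemma 7(a) to $-\eta\langle\psi p_t,\widehat u_t\rangle$. By (2), except with probability $e^{-N\eta\xi}$,
$$\sum_t\langle\psi p_t,\widehat u_t\rangle\ge\sum_t\langle\psi p_t,u_t-7b\rangle-N\xi.$$
Since $b\ge\xi$, this and (3) give $\sum_t\langle\psi p_t,u_t\rangle\le\sum_tW_t$.

Next, (2) gives $\mathbb E_tW_t\le\langle p_t,u_t+23b\rangle$. With Jensen's inequality it also gives $\eta\mathbb E_tW_t^2\le21\langle p_t,b\rangle$. Lemma 7(a), applied to $\eta W_t$, yields $\sum_tW_t\le\sum_t\langle p_t,u_t+45b\rangle$, with the same failure probability.

The choice of $N$ allows a union bound over all $k,h,i,s,\psi$. Multiply the two bounds on $\sum_tW_t$ by $H/N$. The lower one lies in $[0,H+1-h]$, so the projection preserves both. ∎

**Proof of Theorem 1.** For $Y\succeq0$ we have $\det(I+Y)\ge1+\operatorname{tr}Y$. So an epoch without output at least doubles $\prod_{h,i}\det\Lambda_{h,i}$. Over $K$ epochs, this product grows by at most $(1+K/\lambda)^{mHd}<2^K$. Hence some $\pi^k$ is output.

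Backward induction with Lemma 6 gives
$$\max_\psi V_i^{\psi\diamond\pi^k}\le\overline V_{1,i}(s_1)\le V_i^{\pi^k}+45H\sum_h\mathbb E_{\pi^k}b_{h,i}\le V_i^{\pi^k}+180H^2\xi=V_i^{\pi^k}+\epsilon.$$
The algorithm uses $O(mHKN)$ episodes, and $K=\widetilde O(mHd)$. ∎

## B Proofs for the Ladder Game

**Proof of Lemma 1.** Give player $i$ the following weighted moves.

- Every action moves to the root key with weight $1$.
- The key of an internal node moves to its left child's key with weight $2D$, and to its right child's key with weight $4D^2$.
- A non-key in the cell of the right child of $v$ moves to $x_i(v)$ with weight $4D^2$.

The total weight at an action is at most $7D^2$. The modification makes each move with probability equal to its weight divided by $7D^2$, and otherwise keeps the action.

For $U=U_{i,w}$, let $\Gamma(x)$ be the weighted sum of $U(x')-U(x)$ over the moves $x\to x'$. Always $\Gamma\ge-14D^3$. Suppose $w\le T$, with path $v_0,\dots,v_r$, and let $j<r\le D$.

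- If $U(x)=0$, no move loses and the move to the root gains $1$. So $\Gamma(x)\ge1$.
- If $x=x_i(v_j)$ and the path turns right there, then $\Gamma(x)\ge4D^2-2D(j+1)-j\ge1$.
- If $x=x_i(v_j)$ and the path turns left there, then $\Gamma(x)=2D-D-j\ge1$.
- If $x$ is a non-key in the raised cell below $v_j$, then $\Gamma(x)\ge D-j\ge1$.

The only remaining actions are the key of $w$ and the keys in raised cells. They belong to at most $D+1$ nodes, each numbered at least $w$.

Suppose $\tau(a)<T$, and put $w=\tau(a)+1$. None of those nodes has a quorum. Moreover, $\tau(a_{-i})\ne\tau(a)$ only if the quorum at $\tau(a)$ has exactly $q$ members and includes $i$. So all but at most $q(D+2)\le2qD$ players have $\Gamma\ge1$. The average of $\Gamma$ is at least $1-30qD^4/m_0=1/2$.

By (1), replacing $U$ by $\widetilde U$ changes each $\Gamma$ by at most $1/8$. Multiplying by $\gamma/(7D^2)=8\epsilon$ gives an average gain of at least $3\epsilon$.

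If $\tau(a)=T$, at most $q$ players face a nonzero ladder. The average gain is at least $-8\epsilon\cdot15qD^3/m_0\ge-\epsilon$. ∎

**Proof of Lemma 2.** We have $L\ge24$ and $N_0T\ge4L$. We may assume $p_0<1$, so $L2^{-q}\le1/4$.

Given the keys of nodes at most $t$, a key of a later node takes any value with probability at most $1/(2m_0)$, independently across players. So a fixed profile has a quorum at that node with probability at most
$$\binom{m_0}q(2m_0)^{-q}\le2^{-q}.\tag{4}$$

Define an ideal oracle with a *frontier* $t$, initially $1$. If a query has a quorum at $t+1$, the oracle increments $t$ once. It then answers while ignoring all quorums beyond $t$.

The likelihood of an ideal transcript with frontier $t$ involves only keys of nodes at most $t+1$. By (4), the next query has a quorum beyond $t+1$ with probability at most $T2^{-q}$. Until this happens, the real and ideal oracles agree, and no query's level exceeds the updated frontier. It remains to show that the ideal frontier reaches $T$ within $N_0$ queries with probability at most $e^{-M/8}$.

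Suppose the frontier has just become $t$, and $t+1$ is a left child. Condition on the keys up to $t$ and on the transcript before the pending answer. Each $x_i(t+1)$ is then uniform on at least $n/2$ actions.

Freeze the frontier for the next $L$ answers. Compare this with a null experiment in which each $U_{i,t+1}$ is set to zero at $x_i(t+1)$. In the null experiment, the queries are independent of these keys. By (4), one of the next $L$ queries has a quorum at $t+1$ with probability at most $1/4$.

Player $i$'s mean rewards in the two experiments differ only when her action has the name of $x_i(t+1)$, and then by at most $2D\gamma$. Bernoulli laws with means $u,u'\in[\frac14,\frac34]$ have KL divergence at most $6(u-u')^2$. By the chain rule, the divergence of the null joint law of keys and transcript from the frozen one is at most
$$Lm_0\cdot\frac2n\cdot24D^2\gamma^2\le\frac18.$$
By Pinsker's inequality, the frontier advances within $L$ queries with conditional probability at most $1/2$.

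There are $M$ left children. Extend the algorithm indefinitely, and count a stage as long if it lasts more than $L$ queries or is never reached. By the Azuma–Hoeffding inequality, at least $M/4$ of these $M$ stages are long, except with probability $e^{-M/8}$. ∎

**Choice of parameters.** For Theorems 2–4, set $q=20\lceil\iota\rceil^2$, and take the largest $D$ with $5m_02^D\le A/2$. We always take $n\le A/2$, so there are at most $A$ actions. Then $D,m_0,d_z\le\iota^{O(1)}$ and
$$\iota^{-O(1)}nA\epsilon^{-2}\le N_0\le nA\epsilon^{-2}.\tag{5}$$
The hidden exponents do not depend on $c$. For large $c$, the hypotheses give $\iota\ge c$, $D\ge2$, $N_0\ge M\ge\iota^2$, $4m_0\le A/2$ and $\gamma\le1/(24D^2)$. In particular, $p_0=e^{-\Omega(\iota^2)}$.

**Proof of Theorem 2.** Take the largest even $n\le A/2$ with $d_0\le d$, and pad the features with zeros. Then $n\ge d\iota^{-O(1)}\ge4m_0$.

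Suppose an $\epsilon$-approximate CE gives probability $p$ to level $T$. Lemma 1 gives $3(1-p)-p\le1$, so $p\ge1/2$. A successful algorithm can therefore query level $T$ with probability at least $1/3$, by drawing one extra query from its output. By Lemma 2 it needs at least $N_0$ queries. Now apply (5). ∎

## C Proofs for the Lock Game

**Proof of Lemma 3.** All probabilities are under the given equilibrium. At an unsolved lock $\ell$, some writer gains at least $\frac\rho4\Pr(\text{reach }\ell)$ by playing her correct bit. Hence
$$\Pr(\ell\text{ is open})\le8J\epsilon/\rho\qquad\text{for every unsolved }\ell.\tag{6}$$

Let the *reference search* turn right exactly at solved locks, and let $X^*$ be its final leaf. Let $\mu_r$ be the probability that the actual search departs from it within $r$ turns. We claim that
$$\mu_{r+1}\le(1+1/J)\mu_r+36J\epsilon/\rho.\tag{7}$$

Let $\ell$ be the $(r+1)$-th lock of the reference search. If it is unsolved, (7) follows from (6). Suppose it is solved. For $j\in[q]$, define the following probabilities.

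- $u_j$: the search passes $\ell$, and its $j$-th reader does not play $\beta_\ell(j)$.
- $v_j$: the search passes $\ell$, and its $j$-th copier does not play $\beta_\ell(j)$.
- $o_j$: the search passes another lock that uses this reader and copier.

Two locks share fewer than $J$ pairs, so $\sum_jo_j\le J\mu_r$.

A reader does not affect the search. Suppose she is the $j$-th reader of a lock $\ell'$ on the path. Since the policy is Markov, her advantage from playing $1$ rather than $0$ is
$$\rho\Big(\Pr(\text{writer }j\text{ plays }1\mid\text{state }\ell')-\tfrac12\Big).$$
If she serves no lock on the path, her advantage is zero. Always playing $\beta_\ell(j)$ thus gains her at least $\rho u_j/4-\rho o_j/2$. Therefore $u_j\le2o_j+4\epsilon/\rho$.

A copier does not affect which lock of her own layer is passed. Always playing $\beta_\ell(j)$ gains her at least $v_j-2u_j-o_j$. Therefore $v_j\le5o_j+9\epsilon/\rho$.

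A left turn at $\ell$ requires more than $q/4$ wrong copiers. By Markov's inequality, its probability is at most
$$\frac4q\sum_jv_j\le\frac{20J}q\mu_r+\frac{36\epsilon}\rho.$$
This proves (7). Since $\mu_0=0$, we get $\mu_J\le62J^2\epsilon/\rho$.

Suppose $X^*<B-1$. The reference search turns left at $X^*+1$, so that lock is unsolved. By (6), except with probability $70J^2\epsilon/\rho=0.014/D^3$, we have $X=X^*$ and the climbers have level below $T$.

At each work state $s$, give the climbers the modifications of Lemma 1 for $\mathcal G_{s,X^*}$. Climbers have no later rewards, and a change of action costs at most $2D\gamma=112D^3\epsilon$. Their average gain is at least
$$3\epsilon-\frac{0.014}{D^3}(3+112D^3)\epsilon>\epsilon,$$
a contradiction. So $X^*=B-1$, and lock $B-1$ is solved. ∎

**Proof of Lemma 4.** Define an ideal environment with a counter $f$, initially $0$, by three rules.

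1. The search always turns left at locks $\ell>f$.
2. If lock $f+1$ is open, then $f$ is incremented once, before the transition.
3. At locks $\ell>f$, the writers' rewards are fair coins.

By rule 1, $X\le f$. So $f$ increases only when the climbers have level $T$ in some $\mathcal G_{s,f}$ and $X=f$. Given the transcript, the counter and the earlier passwords, the passwords beyond $f$ remain uniform.

*The counter grows slowly.* Put $W=\lfloor BN_0/6\rfloor$. If $f$ reaches $B-1$ within $N_1$ episodes, then some value $j$ of $f$ lasts at most $W$ episodes. No $\mathcal G_{s,j}$ is queried before that period. Hence one of two events occurs.

- Some work state is visited more than $N_0$ times within $W$ consecutive episodes. The mean count is at most $N_0/6$. By a Chernoff bound, this event has probability at most $N_1B2^{-N_0}$.
- Some ladder game reaches level $T$ within its first $N_0$ queries. For any one game, we can simulate the rest of the environment until its first query of level $T$. By Lemma 2, this event has probability at most $B^2p_0$.

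A policy solves a lock for at most one password. So if $f<B-1$ at the end, the output solves lock $B-1$ with probability at most $2^{-q}$.

*Comparison with the real game.* Call an episode *lucky* if the copiers would pass the test at a lock $\ell>f$ on the ideal search path. By Hoeffding's inequality, some ideal episode is lucky with probability at most $N_1Je^{-q/8}$.

Now drop rule 3. An episode enters a lock beyond the updated counter with probability at most $\rho qJ$. Each such visit contributes at most $6q\rho^2$ to the KL divergence. By Pinsker's inequality, the joint law of secrets and transcript changes by at most $\sqrt{3N_1Jq^2\rho^3}$ in total variation.

Without rule 3, the environment agrees with the real game until the first lucky episode. Apply the total variation bound to the event that an episode is lucky or the output solves lock $B-1$. This gives the claim. ∎

**Proof of Theorems 3 and 4.** For Theorem 3, take $n=4m_0$ and the largest power of two $B$ with $(2B+1)d_0\le d$. For Theorem 4, take the largest even $n\le A/2$ and the largest power of two $B$ with $2B+1\le S$.

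In both cases $J\le\iota$, there are $\iota^{O(1)}$ players, and the assumptions of Section 4.2 hold. By (5), $N_1\ge\iota^{-O(1)}B^2nA\epsilon^{-2}$, which is the claimed bound.

The first four terms in Lemma 4 are $e^{-\Omega(\iota^2)}$. The square of the last is at most $\iota^{O(1)}B^2nA\epsilon\le\iota^{O(1)-c}$. So their sum is below $2/3$, and Lemma 3 gives the lower bound.

It remains to check Definition 1 for Theorem 3. Give the two-action players tabular features, and give the climbers the features $\mathbf e_s\otimes\phi(x)$. Fix the other players' actions at a work state. A climber affects the transition only through $\mathbf 1\{x=x_i(T)\}$. This indicator is exactly linear in $\phi(x)$, because the vector for the cell of $T$ is orthogonal to all others. Her reward is linear by Section 4.1. At all other states and steps, her action has no effect.

In each case, the parameter block for the state has squared norm at most $18+n/4\le9d_0$. Averaging over opponents' actions preserves this bound. Summing over the $2B+1$ states gives $\|\theta\|\le3\sqrt d$. ∎

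## D Proof for Section 6

**Proof of Theorem 5.** Put $\xi=\alpha/10$, so that $m\ge4n^2/\xi^3$. Restrict the adversary to a finite $\xi$-net of $\mathcal F$ in the supremum norm. This lowers the minimax regret by at most $2\xi n$.

Write $\Delta_j(x)=f_j(\psi(x))-f_j(x)$. For fixed $(\psi,f_1,\dots,f_n)$, the regret is linear in the learner's strategy. By the minimax theorem, there is a distribution of these variables for which the restricted minimax regret equals $\sum_jg_j$, where
$$g_j=\mathbb E\min_x\mathbb E[\Delta_j(x)\mid f_1,\dots,f_{j-1}].$$
Let $g$ be the $T$-th largest $g_j$. It suffices to show $\operatorname{Gap}_m(T-1)\ge g-8\xi$ and sum over $T\in[n]$. Keep only the $T$ rounds with the largest $g_j$, in their original order, and renumber them. Conditioning on fewer rounds can only increase $g_j$.

*The game.* Give each player $i$ an independent secret copy $(\psi^i,f_1^i,\dots,f_T^i)$. Put $G_j(a)=\frac1m\sum_i\Delta^i_j(a_i)$. At each query, draw a fresh threshold $\zeta$ uniformly from $[g-3\xi,g-2\xi]$.

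Let $\tau$ be the first $j$ with $G_j(a)\ge\zeta$, or $T$ if there is none. Define $\tau_i$ in the same way, with the $i$-th term omitted from each sum. Player $i$ receives $f^i_{\tau_i}(a_i)$. Since $\tau_i$ does not depend on $a_i$, convexity gives $R_i(\cdot,a_{-i})\in\mathcal F$.

Treat a draw from the output as query $T$, and fix the algorithm's randomness. All $\tau_i$ equal $\tau$ unless $\zeta$ is within $1/m$ of some $G_j(a)$. This happens at some query with probability at most $2T^2/(m\xi)\le\xi/2$.

*One round per query.* Suppose $a$ is a function of all players' $f^i_1,\dots,f^i_{j-1}$. Apply Hoeffding's inequality first conditionally on these functions, and then to the independent minima defining $g_j$. This gives
$$\Pr\big(G_j(a)<g-2\xi\big)\le2e^{-m\xi^2/2}.$$

We now take a union bound over answer sequences, as in adaptive data analysis (Dwork et al., 2015). If each query $l<j$ is answered with a common index at most $l$, then those indices determine query $j$ as such a function. Over all $j$, there are at most $T^T$ index sequences. Except with probability $2T^Te^{-m\xi^2/2}\le2\xi$, every resulting profile satisfies $G_j(a)\ge g-2\xi$.

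By induction, outside the two bad events, query $j$ has a common index $\tau\le j$ with $G_\tau(a)\ge g-3\xi$. At the last query, $G_\tau(a)$ is the average gain from the maps $\psi^i$. Gains lie in $[-1,1]$, so the expected gap is at least $g-3\xi-2\cdot\frac52\xi=g-8\xi$. ∎

## E Technical Tools

**Lemma 7.** *Consider a finite adapted sequence of bounded random variables $Z_t$, or of $d\times d$ matrices $0\preceq Y_t\preceq I$. Let $\mathbb E_t$ condition on the past. Each statement below holds with probability at least $1-\delta$.*

*(a) If $|Z_t|\le1$, then $\sum_t(Z_t-\mathbb E_tZ_t)\le\sum_t\mathbb E_tZ_t^2+\log(1/\delta)$.*

*(b) $\sum_t(Z_t-\mathbb E_tZ_t)\le\sum_t(Z_t^2+\mathbb E_tZ_t^2)+\log(1/\delta)$.*

*(c) $\sum_t\mathbb E_tY_t\preceq2\sum_tY_t+2\log(d/\delta)I$.*

*Proof.* For (a), use $e^z\le1+z+z^2$ for $z\le1$. For (b), use $e^{z-z^2}\le1+z+z^2$ for all real $z$. Each inequality gives an exponential supermartingale, and Markov's inequality gives the claim.

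For (c), we use $\mathbb E\operatorname{tr}\exp(M+Y)\le\operatorname{tr}\exp(M+\log\mathbb Ee^Y)$, valid for a fixed symmetric $M$ and a random symmetric $Y$ (Tropp, 2012, Corollary 3.3). Since $e^{-Y_t}\preceq I-Y_t/2$, we have $\log\mathbb E_te^{-Y_t}\preceq-\mathbb E_tY_t/2$. Hence $\operatorname{tr}\exp\big(\sum_{j\le t}(\mathbb E_jY_j/2-Y_j)\big)$ is a supermartingale with initial value $d$. Markov's inequality completes the proof. ∎
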